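# Semialgebraic Stochastic Games with Nondegenerate Gaussian Noise: Controller Synthesis in Time Polynomial in the Number of Digits, in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time stochastic games with continuous states and inputs, in which an adversary replies to each control input and the specification is a deterministic finite automaton. Grid-based synthesis pays a power of $1/\eta$ for a guarantee within $\eta$ of the optimum. We show that a power of $\log(1/\eta)$ suffices. We assume fixed state and input dimensions, additive nondegenerate Gaussian noise, a bounded region of play, and semialgebraic data. A sine or hyperbolic tangent nonlinearity is also allowed.

The algorithm returns the value, a controller and a worst-case adversary, all to $b$ binary digits. Up to logarithmic factors, its running time is linear in the horizon, in the number of automaton states and in the number of noise-sized cells in the region. It is polynomial in $b$, in the model size and in the one-step spread of the drift relative to the noise. For semialgebraic data and a fixed horizon, polynomial time holds for any noise matrix and for unbounded regions. The main tool is a polynomial-time approximate elimination theorem for integrals of bounded semialgebraic functions of a fixed number of variables. The problem becomes #P-hard if the players move simultaneously, and PSPACE-hard if the noise may be singular and the horizon may grow.

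## 1. Introduction

**Motivation.** Zhong, Lavaei, Zamani and Caccamo [1] synthesize controllers for nonlinear stochastic games by solving a finite abstraction and refining the solution through an $(\epsilon,\delta)$-approximate probabilistic relation. For their quadrotor, transition tables of 7 to 33 GB give guarantees between 94.77% and 99.26%. Their simulations show no failures, but use a random adversary because a rational one is hard to compute. One therefore cannot tell how much of the gap comes from the adversary and how much from the abstraction.

Safety requirements are usually stated as a number of nines. With a grid, each further digit of accuracy multiplies the cost. We ask whether this is a property of the synthesis problem or only of the method. For nondegenerate Gaussian noise and the explicit models considered below, it is a property of the method.

The difficulty is that the two halves of a Bellman step work against each other. Averaging over the noise gives an analytic function. Optimizing over the two inputs then creates kinks along curved surfaces that are not known in advance. The next average must be taken across these surfaces with exponentially small error, however they cross or degenerate.

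**Related Works.** Grid abstractions with first-order error bounds were developed in [2] and used for games in [3]. Approximate probabilistic relations come from [4]; see [5] for a survey. The recent work [6] studies prescribed optimality margins for uncertain Markov decision process abstractions, and [7] gives higher-order approximations for verification. For Lipschitz models available only through an oracle, dynamic programming requires a power of $1/\eta$ [8]. Our algorithm reads the formulas of the model, so that bound does not apply.

The closest earlier result is due to Braverman, Grigo and Rojas [9]. They compute invariant measures of uncontrolled systems with analytic noise in time polynomial in the number of digits. We borrow their idea of keeping a short expansion on each noise-sized cell. Their operator is linear, so no switching surfaces arise. In one-dimensional optimal stopping, Fang and Oosterlee [10] obtain exponential convergence by locating the exercise point at each step. We know of no earlier polynomial bound in the number of digits for general multidimensional problems of the kind studied here, even with one player.

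The volume of a fixed compact semialgebraic set can be computed in time nearly linear in the number of digits [11]. We need a bound that is also polynomial in the description of the set, because our sets become more complicated as the accuracy grows. Logarithmic subdivision near singularities is classical, and underlies the analytic parametrizations of [12, 13]. Our rational approximation result is in the spirit of Newman's theorem [14]. Its proof combines a quantitative complex version of Thom's encoding of roots [15] with the filter $1/(1+z^M)$ used in contour-integral root finding [16].

**Contributions.** All dimensions are fixed throughout.

(i) For nondegenerate Gaussian noise, a bounded region, and a drift that is semialgebraic or efficiently approximable by semialgebraic maps, we solve the game to $b$ digits in time
$$HN|Q|\cdot \operatorname{poly}\big(S,\kappa,b,\log(HN|Q|)\big)$$
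(Theorem 4.4). Here $H$ is the horizon, $N$ the number of noise-sized cells, $|Q|$ the number of automaton states, $S$ the model size, and $\kappa$ the one-step spread of the drift in units of the noise. No stabilizability or convexity is needed. For semialgebraic drift and fixed $H$, the noise may be singular and the region unbounded (Theorem 4.7).

(ii) Parametric integrals of bounded semialgebraic functions can be approximated uniformly within $2^{-b}$ by piecewise rational functions, in time polynomial in $b$ and the input size (Theorem 3.1). Hence any fixed nesting of suprema, infima and integrals can be evaluated in polynomial time.

(iii) The guarantees of [1] can need $\Omega(2^b)$ abstract states for $b$ digits (Proposition 5.1). The order of moves used in [1] is essential for (i): with simultaneous moves, a scalar two-step problem is #P-hard (Theorem 5.2). With singular noise and a growing horizon, the problem is PSPACE-hard (Proposition 5.3).

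These are complexity results. The exponents grow quickly with the dimensions, and we have not implemented the algorithm.

**Organization.** Section 2 states the problem. Section 3 presents the elimination theorem, and Section 4 applies it to synthesis. Section 5 contains the lower bounds. Proofs are in the appendices.

## 2. Problem Formulation

### 2.1. Preliminaries and Notations

Norms and diameters refer to the maximum norm unless marked otherwise. We write $a^+=\max(a,0)$ for real $a$, and $\gamma_d$ for the standard normal density on $\mathbb R^d$.

A *semialgebraic set* is given by a Boolean combination of polynomial equations and inequalities with integer coefficients. Polynomials are written densely, with binary coefficients, and the *size* of the set is the length of the formula. A *semialgebraic function* is given by its graph. Running times are bit costs on a random-access machine.

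**Fact 2.1** ([17, 18]). *Fix the total number of real variables.*

*(a) The quantifiers of a prenex first-order formula over the reals can be eliminated in polynomial time.*

*(b) The sign vectors realized by a given list of polynomials can be listed in polynomial time.*

*(c) (Thom's lemma.) If a finite family of real univariate polynomials is closed under differentiation, each sign vector is realized on the empty set, a point or an open interval.*

We use three consequences, each of which takes polynomial time.

- By (a), we can compose two semialgebraic functions, and take suprema and infima of bounded ones.
- By (b), we can list the nonempty atoms of the Boolean algebra generated by a list of semialgebraic sets. We call this *refinement*.
- We can *select* a point semialgebraically from each member of a semialgebraic family of nonempty bounded sets. In one dimension, take the minimum if it exists, and otherwise the midpoint of the first interval. In higher dimensions, choose one coordinate at a time.

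**Definition 2.2.** A *piecewise rational function* on $\mathbb R^\ell$ consists of a finite semialgebraic partition and, on each piece, a quotient of integer polynomials whose denominator does not vanish there.

Such functions are semialgebraic. A rational linear combination of a list of them can be computed in polynomial time: refine the partitions and add the fractions on each atom.

### 2.2. Discrete-Time Stochastic Games

We consider the game
$$x(k+1)=f(x(k),u(k),w(k))+R\varsigma(k). \tag{2.1}$$
Here $x(k)\in\mathbb R^s$, the drift $f$ is Borel, and $R\in\mathbb Q^{s\times d}$. The $\varsigma(k)$ are independent standard normal vectors. The input sets $U\subset\mathbb R^m$ and $W\subset\mathbb R^p$ are nonempty, compact and semialgebraic. The dimensions $s,m,p,d$ are fixed.

As in [1], Player I chooses $u(k)\in U$, and Player II chooses $w(k)\in W$ after seeing $u(k)$. A *strategy* may be randomized and may depend measurably on the whole history. The game is played in a semialgebraic *region of interest* $X_{rs}\subseteq\mathbb R^s$.

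**Running example.** The quadrotor of [1, Section 6.2] has $f=Ax+Bu+Dw$ with
$$A=\begin{bmatrix}1&0.05\\0&1\end{bmatrix},\quad B=\begin{bmatrix}0.01225\\0.49\end{bmatrix},\quad D=\begin{bmatrix}0.00125\\0.05\end{bmatrix},\quad R=0.02\,I_2,$$
$U=[-0.25,0.25]$ and $W=[-0.6,0.6]$. For its safety property, $X_{rs}=[-0.7,0.7]\times[-0.5,0.5]$.

### 2.3. Deterministic Finite Automata

Let $\mathcal A=(Q,q_{\rm in},\Pi,\tau,Q_F)$ be a deterministic finite automaton with alphabet $\Pi$, transition map $\tau$ and accepting set $Q_F$. A labelling $L:\mathbb R^s\to\Pi$ is given by a semialgebraic set for each letter. The automaton runs as
$$q(0)=\tau(q_{\rm in},L(x(0))),\qquad q(k+1)=\tau(q(k),L(x(k+1))).$$

Call $(x,q)$ *live* if $x\in X_{rs}$ and $q\notin Q_F$. Given a horizon $H\ge1$, play stops at time $H$ or at the first pair that is not live, whichever comes first. Player I *wins* if $\chi=1$ at that pair, where
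$$\chi(x,q)=\mathbf 1_{X_{rs}}(x)\mathbf 1_{Q_F}(q)\qquad\text{or}\qquad \chi(x,q)=\mathbf 1_{X_{rs}}(x)\big(1-\mathbf 1_{Q_F}(q)\big).$$
These two choices give the robust satisfaction and worst-case violation problems of [1], with an exit from $X_{rs}$ counted as a loss.

**Problem 2.3** (*Synthesis to $b$ digits*). Compute a function $v$ on $X_{rs}$ and deterministic Markov policies $u=\rho_k(x,q)$ and $w=\lambda_k(x,q,u)$ such that
$$\mathbb P_{\rho,\mathbf C_{\rm II}}\{\text{Player I wins}\}\ge v(x_0)-2^{-b},\qquad \mathbb P_{\mathbf C_{\rm I},\lambda}\{\text{Player I wins}\}\le v(x_0)+2^{-b}$$
for every initial state $x_0\in X_{rs}$ and all strategies $\mathbf C_{\rm I},\mathbf C_{\rm II}$.

The first inequality is the usual guarantee. The second shows that no controller can improve it by more than $2^{1-b}$.

We write $S$ for the size of the description of $f,R,U,W,X_{rs}$ and $L$.

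## 3. Approximate Elimination of Integrals

Quantifier elimination handles the moves of the two players. It does not handle the noise, since integrals of semialgebraic functions need not be semialgebraic. The next theorem supplies the missing operation.

**Theorem 3.1.** *Fix $\ell$ and $d$. Given a semialgebraic function $g:\mathbb R^\ell\times[0,1]^d\to[-2^a,2^a]$ and $a,b\in\mathbb N$, one can compute a piecewise rational function $G$ with*
$$\Big|G(\xi)-\int_{[0,1]^d}g(\xi,t)\,dt\Big|\le2^{-b}\qquad\text{for all }\xi\in\mathbb R^\ell,$$
*in time polynomial in $a$, $b$ and the size of $g$.*

The bound has no exceptional set. This matters because a later supremum could be attained on a null set.

The proof integrates between moving singularities. This produces a sum of polynomially many algebraic functions of $\xi$, and such a sum can have exponential degree. We avoid this by making each term rational before adding. For that we must isolate a root of a polynomial from the others without subdividing the parameter space into exponentially many parts. The following lemma shows that a few leading digits of each derivative at the root are enough.

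**Lemma 3.2.** *Let $P$ be a real polynomial of degree $n\ge1$ whose coefficients have maximum modulus $1$. Let $y_0\in[-1,1]$ be a root, and let $0<\eta\le1/2$. Put*
$$\Phi_0(y)=y,\qquad \Phi_k(y)=P^{(k)}(y)\quad(1\le k\le n),\qquad m_k=\max\{|\Phi_k(y_0)|,\eta^n/2\}.$$
*For every complex root $y$ with $|y-y_0|\ge\eta$, some $k\in\{0,\dots,n\}$ satisfies $|\Phi_k(y)-\Phi_k(y_0)|\ge m_k/3$.*

**Proposition 3.3.** *Fix $\ell$. Given a semialgebraic $g:\mathbb R^\ell\to[-1,1]$ and a power of two $\eta\le1/2$, one can compute a piecewise rational function within $5\eta$ of $g$ everywhere, in time polynomial in $\log(1/\eta)$ and the size of $g$.*

The last ingredient is a quadrature rule that tolerates poles arbitrarily close to the ends of the interval.

**Lemma 3.4.** *Given $n\in\mathbb N$ and a power of two $\eta\le1/2$, one can compute rational nodes $t_j\in(0,1)$ and rational weights $\omega_j$, in time polynomial in $n$ and $\log(1/\eta)$, with the following property. Let $\psi=P_1/P_2$ be a quotient of real polynomials of degree at most $n$. If $|\psi|\le2$ on $(0,1)$ and $P_2$ has no complex zero with real part in $(0,1)$, then*
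$$\Big|\int_0^1\psi(t)\,dt-\sum_j\omega_j\psi(t_j)\Big|\le5\eta.$$

**Corollary 3.5.** *Fix $d$. Let $g:[0,1]^d\to[-1,1]$ be semialgebraic, and let each $\mathsf Q_i$ be a supremum, an infimum or an integral over $t_i\in[0,1]$. Then $\mathsf Q_1\cdots\mathsf Q_d\,g$ can be computed within $2^{-b}$ in time polynomial in $b$ and the size of $g$. In particular, this holds for the volume of a semialgebraic subset of $[0,1]^d$.*

The proofs are in Appendix A.

## 4. Controller Synthesis Problem

### 4.1. Approximate Bellman Recursions

For a Borel function $V:\mathbb R^s\times Q\to[0,1]$, put
$$V^\tau(x,q)=V\big(x,\tau(q,L(x))\big),\qquad (\mathfrak EV)(z,q)=\mathbb E\,V^\tau(z+R\varsigma,q).$$

**Definition 4.1.** An *$\eta$-recursion* consists of Borel functions $V_n$ and $G_n$ with values in $[0,1]$, and Borel policies $\rho,\lambda$, with the following properties. First, $V_0=\chi$, and $V_n=\chi$ at pairs that are not live. Second, for live $(x,q)$, all $u\in U$ and $w\in W$, and $n+k=H-1$,
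$$\big|G_n(x,q,u,w)-(\mathfrak EV_n)(f(x,u,w),q)\big|\le\eta, \tag{4.1}$$
$$V_{n+1}(x,q)=\sup_{u'\in U}\inf_{w'\in W}G_n(x,q,u',w'), \tag{4.2}$$
$$G_n(x,q,\rho_k(x,q),w)\ge V_{n+1}(x,q)-\eta,\qquad G_n(x,q,u,\lambda_k(x,q,u))\le V_{n+1}(x,q)+\eta. \tag{4.3}$$

**Lemma 4.2.** *If $2H\eta\le2^{-b}$, an $\eta$-recursion solves Problem 2.3 with $v=V_H^\tau(\cdot,q_{\rm in})$.*

When $G_n$ is semialgebraic, (4.2) is a quantifier elimination and (4.3) is a selection. The task is therefore to obtain (4.1) while keeping the descriptions short.

### 4.2. Nondegenerate Noise

For invertible $R$, a *noise cell* is a set $R(j+[0,1)^s)$ with $j\in\mathbb Z^s$. Let $C_j$ be its intersection with $X_{rs}$.

**Assumption 4.3.**

(a) The matrix $R$ is square and invertible, and $X_{rs}$ is bounded. We are given the list $J$ of indices with $C_j\ne\emptyset$, and $N=|J|$.

(b) We are given an integer $\kappa\ge1$ that bounds the diameter of $R^{-1}f(C_j\times U\times W)$ for every $j\in J$.

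(c) For every $j\in J$ and $b'\in\mathbb N$, a semialgebraic map within $2^{-b'}$ of $f$ on $C_j\times U\times W$ can be computed in time polynomial in $S+b'$.

Condition (c) holds for every semialgebraic drift, continuous or not. We can now state the main result.

**Theorem 4.4.** *For fixed dimensions and under Assumption 4.3, Problem 2.3 can be solved deterministically in time*
$$HN|Q|\cdot\operatorname{poly}\big(S,\kappa,b,\log(HN|Q|)\big).$$
*For each cell, time and automaton state, the functions $v,\rho_k,\lambda_k$ are semialgebraic of size $\operatorname{poly}(S,\kappa,b,\log H)$.*

In coordinates where $R=I_s$, the only data passed from one stage to the next are rounded values of the moments
$$\mu_n(j,q,\alpha)=\int_{C_j}(x-j)^\alpha\,V_n^\tau(x,q)\,dx, \tag{4.4}$$
for polynomially many multi-indices $\alpha$.

**Algorithm 1.** Set $V_0=\chi$. For $n=0,\dots,H-1$:

1. Compute the moments (4.4) by Theorem 3.1 and round them to a fixed precision.
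2. For each cell and automaton state, use the moments of the cells near its image under $f$ to form a polynomial approximation of $\mathfrak EV_n$.
3. Substitute the approximate drift and clip to $[0,1]$. This gives $G_n$.
4. Compute $V_{n+1}$ and the policies from (4.2) and (4.3).

Step 1 prevents the size of the descriptions from growing with $n$. The partition does not depend on $b$ or $H$. Unlike the refined controller of [1], the resulting controller does not need to measure $w$.

**Remark 4.5.** Consider the class $f=Ax+Bu+E\varphi(Fx)+Dw$ of [1, Section 4] with rational matrices. If $\varphi$ has Lipschitz constant $L_\varphi$, condition (b) holds for any positive integer
$$\kappa\ge\|R^{-1}AR\|+L_\varphi\|R^{-1}E\|\,\|FR\|+\operatorname{diam}(R^{-1}BU)+\operatorname{diam}(R^{-1}DW).$$
Condition (c) holds for semialgebraic $\varphi$, such as a saturation. It also holds for $\varphi=\sin$ and $\varphi=\tanh$ if the number $\|FR\|$ is added to $S$. Indeed, on a cell $Fx$ ranges over an interval of length at most $\|FR\|$. Both functions are holomorphic and bounded on the strip $|\operatorname{Im}z|\le1$, so Taylor polynomials of degree $O(S+b')$ on unit subintervals suffice.

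**Running example (continued).** For the quadrotor, $N=71\times51$ and one can take $\kappa=17$. This is essentially the grid used in [1]. By Theorem 4.4, the same grid supports every accuracy and every horizon.

**Remark 4.6.** Fix a game satisfying Assumption 4.3. Each step leaves $X_{rs}$ with probability at least some $p_0>0$. The satisfaction problem without a deadline is therefore within $2^{-b}$ of the problem with $H=\lceil b/p_0\rceil$, and its value can be computed in time polynomial in $b$. The constant $1/p_0$ can be very large.

### 4.3. Arbitrary Noise Matrices

When $R$ is singular, $\mathfrak EV_n$ need not be smooth and the moments no longer suffice. The parametric form of Theorem 3.1 still applies.

**Theorem 4.7.** *Fix the dimensions and the horizon $H$. For semialgebraic $f$, any rational $R$ and any semialgebraic $X_{rs}$, including $\mathbb R^s$, Problem 2.3 can be solved deterministically in time polynomial in $S$, $|Q|$ and $b$.*

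Here the exponent depends on $H$. The three-dimensional running example of [1] combines a sine with rank-one noise and is covered by neither theorem. Its scalar reduced-order model is covered by Theorem 4.4.

The proofs are in Appendix B.

## 5. Comparisons and Lower Bounds

### 5.1. Comparison with the Guarantees in [1]

For scalar games with $x(0)=0$ and $X_{rs}=[-1,1]$, consider the two-step specification
$$|x(1)|\le1\quad\text{and}\quad x(2)\in[0,1]. \tag{5.1}$$

**Proposition 5.1.** *Let $x(k+1)=x(k)/2+\varsigma(k)$, with output $x$. There is $c>0$ with the following property. For every abstraction with $\hat N$ states and every $(\epsilon,\delta)$-approximate probabilistic relation satisfying [1, Assumption 5.2], the guarantee of [1, Section 5.1] for (5.1) lies at least $c/\hat N$ below the true probability.*

Thus $b$ digits need $\Omega(2^b)$ abstract states, even if the abstraction is tailored to the specification. Theorem 4.4 applies to this example with $N=3$ and $\kappa=1$.

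### 5.2. Simultaneous Moves

In [1], Player II moves second for reasons of robustness. This order also matters for complexity.

**Theorem 5.2.** *Suppose that the players choose their inputs simultaneously and may randomize. Then computing the value within $2^{-b}$, with $b$ in unary, is #P-hard under polynomial-time Turing reductions. This holds for the specification (5.1), with $s=m=p=1$, $R=1$, semialgebraic $f$, $N=3$ and $\kappa=1$.*

### 5.3. Singular or Very Small Noise

**Proposition 5.3.** *With $H$ in unary, computing the value of the game of Section 2 within $1/4$ is PSPACE-hard. This holds for linear $f$, $s=3$, $m=p=1$ and bounded $X_{rs}$, both for $R=0$ and for $R=\sigma I_3$ with $\sigma>0$ given in binary.*

Unless $\mathrm P=\mathrm{PSPACE}$, Theorem 4.7 therefore cannot be made polynomial in $H$. For the same reason, $N$ and $\kappa$ in Theorem 4.4 cannot both be replaced by their logarithms.

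The proofs are in Appendix C.

## 6. Conclusions

In fixed dimension and under Assumption 4.3, accuracy does not require a fine grid. Cells of the size of the noise, each carrying polynomially many moments, give matching guarantees for both players to any number of digits. Two questions remain. One is whether the exponents can be reduced enough for practical use. The other is which singular noise structures allow polynomial dependence on both the horizon and the number of digits.

## References

[1] B. Zhong, A. Lavaei, M. Zamani, M. Caccamo, Automata-based controller synthesis for stochastic systems: A game framework via approximate probabilistic relations, arXiv:2104.11803.

[2] A. Abate, J.-P. Katoen, J. Lygeros, M. Prandini, Approximate model checking of stochastic hybrid systems, European Journal of Control 16 (2010).

[3] J. Ding, M. Kamgarpour, S. Summers, A. Abate, J. Lygeros, C. Tomlin, A stochastic games framework for verification and control of discrete time stochastic hybrid systems, Automatica 49 (2013).

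[4] S. Haesaert, S. Soudjani, A. Abate, Verification of general Markov decision processes by approximate similarity relations and policy refinement, SIAM Journal on Control and Optimization 55 (2017).

[5] A. Lavaei, S. Soudjani, A. Abate, M. Zamani, Automated verification and synthesis of stochastic hybrid systems: A survey, arXiv:2101.07491.

[6] I. Gracia, M. Lahijanian, On the optimality of uncertain MDP abstractions, arXiv:2604.13377.

[7] S. Soudjani, A. Abate, Higher-order approximations for verification of stochastic hybrid systems, ATVA 2012.

[8] C.-S. Chow, J. N. Tsitsiklis, The complexity of dynamic programming, Journal of Complexity 5 (1989).

[9] M. Braverman, A. Grigo, C. Rojas, Noise vs computational intractability in dynamics, ITCS 2012.

[10] F. Fang, C. W. Oosterlee, Pricing early-exercise and discrete barrier options by Fourier-cosine series expansions, Numerische Mathematik 114 (2009).

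[11] P. Lairez, M. Mezzarobba, M. Safey El Din, Computing the volume of compact semi-algebraic sets, ISSAC 2019.

[12] Y. Yomdin, Analytic reparametrization of semi-algebraic sets, Journal of Complexity 24 (2008).

[13] G. Binyamini, D. Novikov, Complex cellular structures, Annals of Mathematics 190 (2019).

[14] D. J. Newman, Rational approximation to $|x|$, Michigan Mathematical Journal 11 (1964).

[15] M. Coste, M.-F. Roy, Thom's lemma, the coding of real algebraic numbers and the computation of the topology of semi-algebraic sets, Journal of Symbolic Computation 5 (1988).

[16] A. P. Austin, P. Kravanja, L. N. Trefethen, Numerical algorithms based on analytic function values at roots of unity, SIAM Journal on Numerical Analysis 52 (2014).

[17] G. E. Collins, Quantifier elimination for real closed fields by cylindrical algebraic decomposition, Lecture Notes in Computer Science 33 (1975).

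[18] S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd edition, Springer, 2006.

[19] J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani, The complexity of computing KKT solutions of quadratic programs, STOC 2024.

[20] J. Fearnley, M. Jurdziński, Reachability in two-clock timed automata is PSPACE-complete, Information and Computation 243 (2015).

## Appendix A. Proof of Statements: Section 3

Each construction below has a bounded number of rounds. Each round applies Fact 2.1 to polynomially many formulas of polynomial size in a bounded number of variables. The total time is therefore polynomial.

**Proof of Lemma 3.2.** Put $h=y-y_0$. If $|h|\ge1/2$, take $k=0$, since $m_0\le1$. Assume from now on that $2\eta\le|2h|<1$.

Write $a_k=P^{(k)}(y_0)$, so $a_0=0$. Taylor expansion at $y_0$ gives $|P^{(i)}(0)|\le e\max_k|a_k|$ for every $i$. Hence $\max_k|a_k|\ge1/e$. Choose $l\in\{1,\dots,n\}$ to maximize $|a_l|\,|2h|^l$. Then
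$$2|a_lh|\ge|a_l|\,|2h|^l\ge(2\eta)^n/e\ge\eta^n/2. \tag{A.1}$$
Maximality also gives $|a_{l+r-1}|\le|a_l|\,|2h|^{1-r}$ for $r\ge1$. Therefore
$$|P^{(l-1)}(y)-a_{l-1}|=\Big|\sum_{r\ge1}\frac{a_{l+r-1}h^r}{r!}\Big|\ge|a_lh|\Big(1-\sum_{r\ge2}\frac{2^{1-r}}{r!}\Big)\ge\frac23|a_lh|. \tag{A.2}$$
For $l=1$ the left side is zero, contradicting (A.1). Thus $k=l-1\ge1$. Maximality gives $|a_k|\le2|a_lh|$, and with (A.1) this yields $m_k\le2|a_lh|$. Now (A.2) proves the claim. ∎

**Proof of Proposition 3.3.**

*Step 1: an equation for $g$.* Fix $\xi$. Some polynomial in the formula for the graph is nonzero as a polynomial in $y$ and vanishes at $y=g(\xi)$. Otherwise the formula would hold for all nearby $y$.

By refinement and removal of vanishing leading terms, we may therefore work on a piece on which a fixed polynomial $P_0(\xi,y)=\sum_{i=0}^nc_i(\xi)y^i$ satisfies
$$n\ge1,\qquad c_n(\xi)\ne0,\qquad P_0(\xi,g(\xi))=0.$$
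We may also assume that a fixed coefficient $c_*(\xi)$ has the largest modulus. Use the notation of Lemma 3.2 for $P=P_0/c_*$ and $y_0=g(\xi)$. Then $\eta^n/2\le m_k\le(n+1)!$ for all $k$.

*Step 2: coarse information about the root.* Let $r_k$ be the power of two in $(m_k/2,m_k]$. Let $\bar a_k$ be $\Phi_k(y_0)$ rounded down to a multiple of $r_k/32$.

For each $k$, there are polynomially many possible values of $r_k$, and at most $128$ values of $\bar a_k$ for each of them. Each possibility defines a semialgebraic set of parameters. Refining by all these sets gives polynomially many pieces, by Fact 2.1(b), and on each piece all $r_k$ and $\bar a_k$ are constant. On such a piece put
$$\zeta_k(y)=\frac{\Phi_k(y)-\bar a_k}{r_k}.$$
Then $|\zeta_k(y_0)|\le1/32$ for all $k$. By Lemma 3.2, every root $y$ with $|y-y_0|\ge\eta$ satisfies $|\zeta_k(y)|\ge1/3-1/32>1/4$ for some $k$.

*Step 3: a filter.* Let $y_1,\dots,y_n$ be the complex roots with multiplicity, and let $K=n(n+1)$. Divide $[1/8,1/4]$ into $K+1$ equal intervals. For each $\xi$, the interior of one of them contains none of the $K$ numbers $|\zeta_k(y_j)|$. Let $t$ be its midpoint, and put $\vartheta=1/(4(K+1))$. Every $|\zeta_k(y_j)/t|$ is then at most $1-\vartheta$ or at least $1+\vartheta$.

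Choose a polynomially bounded integer $M$ such that $\beta=(1+\vartheta)^{1-M}$ satisfies $K2^{n+1}\beta\le\eta$. Define
$$\Omega(y)=\prod_{k=0}^n\frac1{1+(\zeta_k(y)/t)^M}.$$
At a root, every factor has modulus at most $2$. A factor with $|\zeta_k/t|<1$ is within $2\beta$ of $1$. A factor with $|\zeta_k/t|>1$ has modulus at most $2\beta/|\zeta_k/t|$.

Call a root *inner* if $|\zeta_k|<t$ for all $k$. By Step 2, $y_0$ is inner, and every inner root is within $\eta$ of $y_0$. Inner roots satisfy
$$|\Omega(y_j)-1|\le(n+1)2^{n+1}\beta.$$
Since $r_0\le1$, every root satisfies $|y_j-y_0|\le\max\{1,|\zeta_0(y_j)/t|\}$. Hence the remaining roots satisfy
$$|\Omega(y_j)|\le2^{n+1}\beta,\qquad |y_j-y_0|\,|\Omega(y_j)|\le2^{n+1}\beta.$$
Let $I\ge1$ be the number of inner roots. Then $|\sum_j\Omega(y_j)-I|\le\eta$, and
$$\left|\frac{\sum_jy_j\Omega(y_j)}{\sum_j\Omega(y_j)}-y_0\right|\le\frac{\eta(I+\eta)+\eta}{I-\eta}\le5\eta. \tag{A.3}$$

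*Step 4: the quotient is rational.* Multiply $1/\Omega$ by a power of $c_*$ and by a nonzero integer to obtain an integer polynomial $P_1(\xi,y)$ of polynomial size. Form the Sylvester resultant
$$\mathcal R(\xi,\alpha_0,\alpha_1)=\operatorname{Res}_y(P_0,\,P_1+\alpha_0+\alpha_1y)=c_n(\xi)^{n'}\prod_{j=1}^n\big(P_1(\xi,y_j)+\alpha_0+\alpha_1y_j\big),$$
where $n'$ is the formal degree in $y$ of the second argument. This is a determinant of polynomial size with polynomial entries in a fixed number of variables, so it can be computed in polynomial time.

For the $t$ of Step 3 we have $\mathcal R(\xi,0,0)\ne0$. Logarithmic differentiation shows that the quotient in (A.3) equals
$$\frac{\partial_{\alpha_1}\mathcal R(\xi,0,0)}{\partial_{\alpha_0}\mathcal R(\xi,0,0)},$$
and that this denominator is nonzero.

Compute this rational function for each of the $K+1$ midpoints. At every $\xi$ in the piece, at least one candidate is defined and within $5\eta$ of $g(\xi)$. For each candidate this condition is semialgebraic. Assign $\xi$ to the first candidate that satisfies it. ∎

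**Proof of Lemma 3.4.** Discarding $(0,\eta)$ and $(1-\eta,1)$ costs at most $4\eta$. Divide each dyadic interval $[2^{-i-1},2^{-i}]\subseteq[\eta,1/2]$, and its mirror image about $1/2$, into six equal parts. A part $I$ of length $l$ is at distance at least $6l$ from every zero of $P_2$.

Let $z\in\mathbb C$ be within $2l$ of $I$. It is then within $3l$ of every point of $I$, so factoring $P_2$ gives
$$|P_2(z)|\ge2^{-n}\max_I|P_2|.$$
Bernstein's inequality states that a polynomial of degree at most $n$, bounded by $1$ on $[-1,1]$, has modulus at most $\max_\pm|z'\pm\sqrt{z'^2-1}|^n$ at $z'\in\mathbb C$. Rescaling $I$ to $[-1,1]$ sends $z$ to a point of modulus at most $5$. Thus
$$|P_1(z)|\le11^n\max_I|P_1|\le2\cdot11^n\max_I|P_2|,$$
and $|\psi(z)|\le2\cdot22^n$.

By Cauchy's estimate, $|\psi^{(\nu)}|/\nu!\le2\cdot22^n(2l)^{-\nu}$ on $I$. Interpolation at $\nu$ equally spaced points of $I$ therefore has error at most $2\cdot22^n2^{-\nu}$. This is at most $\eta$ for $\nu=5n+1+\log_2(1/\eta)$. Integrating the interpolants over all parts gives the rule. Its weights are integrals of Lagrange polynomials with rational nodes, and can be computed in polynomial time. ∎

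**Proof of Theorem 3.1.** By scaling, assume $|g|\le1$. The case $d=0$ is Proposition 3.3. Since $d$ is fixed, it suffices to treat $d=1$ and iterate.

Extend $g$ by zero, and let $\eta=2^{-b-3}$. By Proposition 3.3, replace $g$ by a piecewise rational $\tilde g$ with error at most $\eta$. In particular $|\tilde g|\le2$. Let $\mathcal P$ contain the denominators of $\tilde g$ and the polynomials that describe its pieces.

Let $Z_\xi$ consist of $0$, $1$, and the real parts in $[0,1]$ of the complex zeros of all $P(\xi,\cdot)\not\equiv0$ with $P\in\mathcal P$. The set $Z=\{(\xi,t):t\in Z_\xi\}$ has finite fibers. A formula for it is obtained by eliminating one variable, the imaginary part.

Add $t-1$ to the polynomials of this formula and close the family under $\partial/\partial t$. By Fact 2.1(b) and (c), $Z\cap\{t<1\}$ is a disjoint union of polynomially many graphs of partial semialgebraic functions $\alpha_i(\xi)$. Let $\beta_i(\xi)$ be the next point of $Z_\xi$ after $\alpha_i(\xi)$. This is defined by a formula with a bounded number of variables. For each $\xi$, the intervals $(\alpha_i,\beta_i)$ that are defined partition $[0,1]$ up to finitely many points.

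On such an interval, all polynomials of $\mathcal P$ have constant sign. Hence $\tilde g(\xi,\cdot)$ is a single rational function there. Its denominator is not identically zero, so it has no complex zero with real part in the interval. Apply Lemma 3.4 after rescaling, and put
$$g_{ij}(\xi)=(\beta_i-\alpha_i)\,\tilde g\big(\xi,\alpha_i+t_j(\beta_i-\alpha_i)\big),$$
with $g_{ij}=0$ where $\alpha_i$ is undefined. The lengths of the intervals sum to $1$, so
$$\Big|\int_0^1\tilde g(\xi,t)\,dt-\sum_{i,j}\omega_jg_{ij}(\xi)\Big|\le5\eta.$$

Each $g_{ij}$ is semialgebraic of polynomial size and bounded by $2$. By Proposition 3.3, replace each by a piecewise rational function with error at most $\eta/(1+\sum_{i,j}|\omega_j|)$. This needs only polynomially many digits. The weighted sum is piecewise rational, and the total error is at most $7\eta<2^{-b}$. ∎

**Proof of Corollary 3.5.** Work from the innermost operation outwards. Use Fact 2.1(a) for suprema and infima, and Theorem 3.1 for integrals. All three operations are nonexpansive in the supremum norm, so the errors add. The exact intermediate functions are uniform limits of semialgebraic functions. They are therefore Borel, and their integrals are defined. ∎

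## Appendix B. Proof of Statements: Section 4

**Proof of Lemma 4.2.** Let $Y_k=V_{H-k}(x(k),q(k))$ up to the stopping time, and keep $Y_k$ constant afterwards. Then $Y_0=v(x_0)$, and $Y_H$ is the indicator that Player I wins.

Suppose that play has not stopped at time $k$, and let $n=H-k-1$. Given the history and the two inputs, the conditional mean of $Y_{k+1}$ is $(\mathfrak EV_n)(f(x(k),u(k),w(k)),q(k))$. By (4.1) and (4.3), this is at least $Y_k-2\eta$ if Player I uses $\rho$, and at most $Y_k+2\eta$ if Player II uses $\lambda$. Take expectations and sum over $k$. ∎

We use three elementary facts about Gaussian distributions.

- $\mathbb P\{\|\varsigma\|>t\}\le2de^{-t^2/2}$.
- The total variation distance between $\mathcal N(z,I)$ and $\mathcal N(z',I)$ is at most $\|z-z'\|_2$.
- A rational polynomial within $2^{-b'}$ of $\gamma_d$ on $[-r,r]^d$ can be computed in time polynomial in $r$ and $b'$. To do so, truncate the exponential series after $O(r^2+b')$ terms and approximate $(2\pi)^{-d/2}$.

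In both proofs below, $\eta$ is the largest power of two with $2H\eta\le2^{-b}$.

**Proof of Theorem 4.4.** Change coordinates by $R^{-1}$, so that $R=I_s$. This increases sizes polynomially. The indices in $J$ have bit length polynomial in $S$, because their cells meet a bounded semialgebraic set of polynomial size.

*Preparation.* For each $i\in J$, compute a semialgebraic $f_i$ with $\|f_i-f\|_2\le\eta/4$ on $C_i\times U\times W$. Round the infimum of each coordinate of $f_i$ down to an integer. This gives $z_i\in\mathbb Z^s$ with $\|f_i-z_i\|\le\kappa+2$ on that set.

Choose an integer $t=O(\log(1/\eta))$ with $\mathbb P\{\|\varsigma\|>t\}\le\eta/4$, and put
$$J_i=\{j\in J:\|j-z_i\|\le\kappa+t+3\},\qquad r=2\kappa+t+6.$$
Then $|J_i|\le(2r)^s$. Compute a rational polynomial $K$ within $\eta/(4(2r)^s)$ of $\gamma_s$ on $[-r,r]^s$, and expand it as
$$K(y+h)=\sum_\alpha K_\alpha(y)h^\alpha.$$
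By summing absolute values of coefficients, compute an integer $a$, polynomial in $\kappa$ and $\log(1/\eta)$, such that
$$(2r)^s\sum_\alpha|K_\alpha(y)|\le2^a\qquad\text{for }\|y\|\le r.$$

*One stage.* Suppose that $V_n$ is available as a semialgebraic function on each cell. Then so is $V_n^\tau$, by distinguishing the at most $S$ letters.

For every $\alpha$ in the expansion of $K$, use Theorem 3.1 to compute a multiple $\tilde\mu_n(j,q,\alpha)$ of $2^{-a}\eta/8$ within $2^{-a}\eta/4$ of the moment (4.4). Define the polynomial
$$P_{n,i,q}(z)=\sum_{j\in J_i}\sum_\alpha K_\alpha(j-z)\,\tilde\mu_n(j,q,\alpha).$$
For $x\in C_i$ and $q\notin Q_F$, let $G_n(x,q,u,w)$ be $P_{n,i,q}(f_i(x,u,w))$ clipped to $[0,1]$.

*Error.* Let $\|z-z_i\|\le\kappa+2$. Since $V_n^\tau$ vanishes outside $X_{rs}$,
$$(\mathfrak EV_n)(z,q)=\sum_{j\in J}\int_{C_j}\gamma_s(x'-z)V_n^\tau(x',q)\,dx'.$$
There are four sources of error, and each contributes at most $\eta/4$.

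1. We omit the cells outside $J_i$. All their points satisfy $\|x'-z\|>t$.
2. On the remaining cells, we replace $\gamma_s$ by $K$. There $\|x'-z\|\le r$, and the total volume is at most $(2r)^s$. The result is $\sum_{j\in J_i}\sum_\alpha K_\alpha(j-z)\mu_n(j,q,\alpha)$.
3. We replace $\mu_n$ by $\tilde\mu_n$. The bound follows from the choice of $a$.
4. We take $z=f_i(x,u,w)$ instead of $f(x,u,w)$. The total variation bound applies to $\mathfrak EV_n$.

Clipping cannot increase the error, so (4.1) holds. Quantifier elimination and selection on each cell give (4.2) and (4.3). The sets from which the policies are selected are nonempty by (4.2). Lemma 4.2 now proves correctness.

*Cost.* The exact moments lie in $[0,1]$, so the rounded ones have $O(a+\log(1/\eta))$ bits. For a given cell and automaton state, $G_n$ is built from the prepared data and polynomially many rounded moments. Its size is therefore bounded by a polynomial in $S,\kappa,b$ and $\log H$ that does not depend on $n$. The same then holds for $V_{n+1}$, for the policies, and for the time needed to compute the next moments.

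There are $HN|Q|$ triples $(n,i,q)$. Looking up cells and automaton transitions adds a factor polynomial in $\log(HN|Q|)$. ∎

**Proof of Theorem 4.7.** Choose an integer $t=O(\log(1/\eta))$ with $\mathbb P\{\|\varsigma\|>t\}\le\eta/3$. Compute a rational polynomial $K$ within $\eta/(3(2t)^d)$ of $\gamma_d$ on $[-t,t]^d$.

Suppose that $V_n$ is semialgebraic. After rescaling the cube, Theorem 3.1 gives a piecewise rational function of $z\in\mathbb R^s$ within $\eta/3$ of
$$\int_{[-t,t]^d}K(\varsigma)V_n^\tau(z+R\varsigma,q)\,d\varsigma.$$
It is within $\eta$ of $(\mathfrak EV_n)(z,q)$ for every $z$. Substitute $z=f(x,u,w)$ and clip to obtain a semialgebraic $G_n$ satisfying (4.1). Then compute (4.2) and (4.3).

Each stage takes time polynomial in $S$, $|Q|$, $b$ and the size of the output of the previous stage. The number of stages is fixed, so the total time is polynomial. Apply Lemma 4.2. ∎

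## Appendix C. Proof of Statements: Section 5

Put $\Psi(z)=\mathbb P\{z+\varsigma\in[0,1]\}$. Its derivative $\Psi'(z)=\gamma_1(z)-\gamma_1(1-z)$ is positive for $z<1/2$.

**Proof of Proposition 5.1.** Given $x(1)=x$, the probability of success is $h(x)=\mathbf 1_{[-1,1]}(x)\Psi(x/2)$.

We use two properties of the construction in [1]. First, its guarantee has the form $(1-\delta)\,\mathbb E\,\hat h(\hat x(1))$, where $\hat h\ge0$ and $\hat h(\hat x)\le h(x)$ whenever $x$ and $\hat x$ are related [1, Section 5.1 and Lemma B.2]. Second, [1, Assumption 5.2] says that, conditionally on $\hat x(1)$, the states $x(1)$ and $\hat x(1)$ are related with probability at least $1-\delta$.

Let $Y=\hat h(\hat x(1))$ when the two states are related, and $Y=0$ otherwise. The guarantee is at most $\mathbb EY$. Moreover, $Y\le h(x(1))$, and $Y$ takes at most $\hat N+1$ values.

The derivative of $h$ is positive and bounded on $(-1,0)$. Hence the law of $h(x(1))$ dominates $c_0$ times Lebesgue measure on an interval of length $l_0$, for absolute constants $c_0,l_0>0$. The values of $Y$ cut this interval into at most $\hat N+2$ parts, of lengths $l_i$. When $h(x(1))$ lies in the interior of a part, $Y$ is at most its left endpoint. Therefore
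$$\mathbb E[h(x(1))-Y]\ge\frac{c_0}2\sum_il_i^2\ge\frac{c_0l_0^2}{2(\hat N+2)}.\qquad∎$$

**Proof of Theorem 5.2.** Take a formula in conjunctive normal form with $n$ variables, and let $\mathsf N$ be its number of satisfying assignments. We use two known devices: extraction of bits with the tent map, and enforcement of circuit gates by rapidly decreasing weights (compare [19]).

*Step 1: counting by integration.* For $t\in[0,1]$, put
$$g_0=t,\qquad g_i=1-|2g_{i-1}-1|,\qquad s_i=2g_{i-1}-1,\qquad \beta=2^{-n-1}g_{n+1}.$$
Then $\beta(t)=\operatorname{dist}(t,2^{-n}\mathbb Z)$, and $|s_i|\ge\beta$ for $1\le i\le n$. Each of the $2^n$ sign vectors of $(s_1,\dots,s_n)$ occurs on exactly one open dyadic interval of length $2^{-n}$.

Evaluate the formula with $\pm s_i$ for the literals, maximum for disjunction and minimum for conjunction. Call the result $\psi(t)$, and put $o=\min(\beta,\psi)^+$. Then $o=\beta$ on the intervals of satisfying assignments and $o=0$ on the others. Thus
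$$\int_0^1o(t)\,dt=4^{-n-1}\mathsf N.$$
Since $\max(a,c)=a+(c-a)^+$, the function $o$ is the last gate $z_r^*$ of a polynomial-size circuit
$$z_j^*(t)=l_j(t,z_1^*,\dots,z_{j-1}^*)^+,\qquad j=1,\dots,r,$$
with rational affine functions $l_j$.

*Step 2: a matrix game.* For $z\in\mathbb R^r$, put $e_j=|z_j-l_j(t,z)^+|$. Induction over the gates gives an integer $\Gamma\ge1$ of polynomial bit length such that, for all $z$ and all $t\in[0,1]$,
$$\sum_jz_j^*\le\Gamma,\qquad |l_j(t,z)^+-z_j^*|\le\Gamma\sum_{i<j}e_i.$$
Put $\omega_j=(2\Gamma)^{r-j}$ for $j<r$, and let $\omega_r\in\{0,1\}$. In both cases $\omega_i\ge\Gamma\sum_{j>i}\omega_j$.

Let the maximizer choose $y\ge0$ with $\sum_jy_j\le r$, and let the minimizer choose $z\ge0$ with $\sum_jz_j\le\Gamma$. The payoff is
$$\sum_j\omega_j\big(z_j+2y_j(l_j(t,z)-z_j)\big).$$
It is affine in each player's choice. It is therefore the mixed extension of an $(r+1)\times(r+1)$ matrix game whose entries are affine in $t$.

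The choice $z=z^*$ holds the payoff to at most $\sum_j\omega_jz_j^*$. Against any $z$, the choice $y_j=\mathbf 1\{l_j>z_j\}$ gives
$$\sum_j\omega_j(l_j^++e_j)\ge\sum_j\omega_jz_j^*+\sum_ie_i\Big(\omega_i-\Gamma\sum_{j>i}\omega_j\Big)\ge\sum_j\omega_jz_j^*.$$
By the minimax theorem, the value is $\sum_j\omega_jz_j^*$.

Divide the two matrices, for $\omega_r=0$ and $\omega_r=1$, by a common integer $\Delta$ of polynomial bit length so that all entries lie in $[-1,1]$ for $t\in[0,1]$. The resulting matrices satisfy
$$\operatorname{val}M^1(t)-\operatorname{val}M^0(t)=o(t)/\Delta.$$

*Step 3: the stochastic games.* Let $U=W=\{0,\dots,r\}$, and let $0<\theta\le1/2$ be rational. For $\iota\in\{0,1\}$, put $f(x,u,w)=\theta M^\iota_{uw}(x/\theta)$ if $0<x<\theta$, and $f=0$ otherwise.

Since $x(0)=0$, the first inputs have no effect. The value for (5.1) is
$$v^\iota=\int_{-1}^1\gamma_1(x)\operatorname{val}\big[\Psi(f(x,u,w))\big]_{u,w}\,dx.$$
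The value of a matrix game is nonexpansive in its entries and commutes with increasing affine maps. Expanding $\Psi$ and $\gamma_1$ at $0$ gives
$$v^1-v^0=\gamma_1(0)\Psi'(0)\,\frac{\theta^2\,\mathsf N}{4^{n+1}\Delta}+O(\theta^3),$$
with an absolute implied constant. The factor $\gamma_1(0)\Psi'(0)=(1-e^{-1/2})/(2\pi)$ is positive and computable in polynomial time. Take $\theta$ to be a sufficiently small constant multiple of $4^{-n}/\Delta$. Then polynomially many digits of $v^0$ and $v^1$ determine $\mathsf N$. ∎

**Proof of Proposition 5.3.** In a subset-sum game, two players alternately choose one number from each of a sequence of pairs of natural numbers written in binary. The existential player wins if the sum equals a target $T$. Deciding the winner is PSPACE-complete [20]. By adding pairs $\{0,0\}$, we may assume that there are $H$ rounds and that the existential player moves first in each.

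Choose an integer $\Delta$ larger than $T$ and than $2H$ times every listed number. Let $U=W$ be the set of listed numbers divided by $\Delta$. Take
$$f(x,u,w)=(x_1+u+w,\;u,\;w),\qquad R=\sigma I_3,\qquad x(0)=0,\qquad X_{rs}=[-2,2]^3.$$
The label records the points of $U$ nearest to $x_2$ and to $x_3$, with ties broken downwards. It also records whether $|x_1-T/\Delta|<1/(2\Delta)$.

The automaton ignores the initial letter and counts rounds. In each round it rejects if Player I's number is not in the prescribed pair. Otherwise it accepts if Player II's number is not in the prescribed pair. After $H$ legal rounds, it accepts exactly when the label reports that the target is met. The labelling and the automaton have polynomial size.

Let $\sigma=0$ or $\sigma=1/(100H\Delta)$. Consider the event that all noise terms in the last two coordinates, and all partial sums of the noise in the first, have modulus below $1/(2\Delta)$. By the inequalities of Chebyshev and Kolmogorov, it fails with probability at most $12H\sigma^2\Delta^2<0.01$.

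On this event, the state stays in $X_{rs}$ and the labels report the chosen numbers and the target test correctly. The value is therefore at least $0.99$ if the existential player wins the subset-sum game, and at most $0.01$ otherwise. ∎
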